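# DMM: A Decentralized Multilevel Method That Meets the Cut-Set Bound up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper asks how many vectors must travel over each link of a connected network to minimize a strongly convex sum of smooth convex local costs. Let the $n$ costs share a smoothness constant, let $\kappa$ be the condition number, and let the accuracy $\epsilon$ be polynomially small in $n$ and $\kappa$. Give a cut that isolates $s\le n/2$ agents the demand $R=1/\log(1+\sqrt{n/(\kappa s)})$, which is of order $\sqrt{\kappa s/n}$ when $\kappa s\ge n$. In the worst case over high-dimensional problems, every span method, randomized or not, sends $\Omega(R\log(1/\epsilon))$ vectors across that cut in expectation. The main result is a converse. Any link budgets that meet all the demands are attained in expectation, on all links at once and up to a factor $O(\log^{3/2}n)$, by a gradient method that knows the network and uses shared randomness. This determines the message complexity of span methods on every graph up to that factor. On a planar grid, $\tilde O((n+\sqrt{n\kappa})\log(1/\epsilon))$ messages suffice, as on a star, whereas every span method with a fixed schedule needs $\Omega(n\sqrt\kappa\log(1/\epsilon))$. Unequal smoothness constants and link prices are also covered.**

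***Index Terms*— multiagent network, decentralized optimization, message complexity, cut-set bound, variance reduction**

## I. Introduction

Let $n$ agents, joined by the links of a connected graph, seek the minimizer $x^*$ of

$$f(x):=\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^p, \tag{1}$$

where only agent $i$ has access to $f_i$. In applications such as sensor networks, transmissions consume most of the energy [1]. The experiments of Ling, Shi, Wu and Ribeiro on the decentralized linearized ADMM (DLM) display the resulting tension [2]. Lines are slow, complete graphs are expensive, stars overload their center, and small world graphs appear to be a good compromise. These observations concern one algorithm. We ask how much traffic the problem itself requires, and on which links.

Existing methods either activate the whole network at each iteration or activate a small part of it. The first class contains the distributed gradient method [3], decentralized ADMM [4], DLM, and the accelerated gossip methods [5], [6]. The last of these take $O(\sqrt{\kappa\chi}\log(1/\epsilon))$ rounds, where $\kappa$ and $\chi$ are the condition numbers of the costs and of the Laplacian. This number of rounds is optimal on the worst graphs, but each round uses every link. Running Nesterov's method over a spanning tree lowers the total to $O(n\sqrt\kappa\log(1/\epsilon))$ messages [5].

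The second class contains pairwise gossip [7] and token methods [8], [9]. For general costs, the guarantees that we know for them do not improve on the order $n\sqrt\kappa$. It also contains accelerated variance reduction [10], which needs only $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ gradients, an essentially optimal number [11]. On a star each of these gradients costs $O(1)$ messages. On a general graph it must be relayed, which can cancel the gain.

This paper develops a decentralized multilevel method (DMM) for smooth convex costs with a strongly convex sum. Merging the agents on each side of a cut gives a two-party problem, and hence a lower bound on the traffic across that cut. We prove that these two-party bounds are the only obstruction, up to a logarithmic factor, for span methods at high accuracy. In particular, any network that satisfies the isoperimetric inequality of the plane can solve (1), for equal smoothness constants, with $\tilde O((1+\sqrt{\kappa/n})\log(1/\epsilon))$ expected messages per link. The costs need not be similar or randomly placed.

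Our lower bounds adapt Nesterov's chain [12] and its distributed versions [5], [11], [13]. Combining two-party bounds over many cuts is known in communication complexity [14], [15]. Running time under link bandwidths, a different measure, is studied in [16]. The new part is the matching upper bound. To our knowledge, no earlier result characterizes the link loads or the total number of messages for (1) on general graphs. Remark 2 credits the ingredients of the algorithm.

We first fix the model and construct DMM (Section II). We then bound the cost of connecting random agents in terms of cuts (Lemmas 1 and 2 in Section III-A) and prove an accelerated linear rate (Theorem 1 in Section III-B). Together these results show that the cut conditions are nearly sufficient, and we also prove them necessary (Theorems 2 and 3 in Section III-C). Consequences for specific topologies follow (Section IV), and open questions close the paper (Section V).

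**Notation.** The norm $\|\cdot\|$ is Euclidean and $\log$ is the natural logarithm. For a vector $u$ and an index set $A$, we write $u(A):=\sum_{a\in A}u_a$. The constant $C$ and the constants in $O(\cdot)$ are absolute unless stated otherwise. The symbol $\tilde O$ hides powers of $\log n$.

## II. Algorithm Development

The network is a connected simple undirected graph $(\mathcal V,\mathcal E)$ with $n\ge2$ agents. A *message* is one vector of $\mathbb R^p$ sent over one edge, in either direction.

**Assumption 1** Each $f_i$ is convex and differentiable, and its gradient is Lipschitz with constant $M_i>0$.

**Assumption 2** The sum $f$ is strongly convex with constant $m>0$. With $M:=\sum_iM_i$, we have $\kappa:=M/m\ge2$.

Define

$$\pi_i:=M_i/M,\qquad N:=1/\min_i\pi_i\ \ge n,\qquad L:=\log(2N).$$

When the $M_i$ are equal, $N=n$. The setting of [2] corresponds to $M_i=M_f$ and $m=nm_f$, so that $\kappa=M_f/m_f$. We use the black-box model of [5], but count single messages.

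**Definition 1** In a *span method*, agent $i$ holds a subspace $\mathcal M_i\subseteq\mathbb R^p$, initially $\{0\}$. For any $x\in\mathcal M_i$ it may:

- adjoin $\nabla f_i(x)$ to $\mathcal M_i$;
- adjoin to $\mathcal M_i$ the minimizer of $f_i(y)+\frac\rho2\|y\|^2-x^Ty$, for any $\rho\ge0$ for which it is unique;
- send $x$ to a neighbor $j$, who adjoins it to $\mathcal M_j$.

All choices may be random and adaptive. At the end, each agent outputs a vector of its subspace. The method has *accuracy* $\epsilon$ if every output $\hat x$ satisfies $\mathbb E\|\hat x-x^*\|^2\le\epsilon^2\|x^*\|^2$, for every $p$ and all costs obeying Assumptions 1 and 2.

The distributed gradient method, ADMM and DLM are span methods when started at zero. Some restriction is needed for lower bounds, because one real number could encode an entire quadratic cost.

### A. Aggregation over Trees

A coordinating agent can send a point down a tree and receive the sum of the gradients on the way back. This takes two messages per edge, however many agents contribute. Smaller trees suffice if agents are sampled. For a list $B$ of $b$ independent draws from $\pi$, let

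$$\nabla f_B(x):=\frac1b\sum_{i\in B}\frac{\nabla f_i(x)}{\pi_i},$$

which is an unbiased estimate of $\nabla f(x)$.

For equal $M_i$ and $\kappa\ge n$, the method of [10] with $b\approx\sqrt n$ takes $O(\sqrt\kappa\log(1/\epsilon))$ iterations. It contacts any given group of $\sqrt n$ agents in a constant fraction of them. The lower bound of Section III-C only asks that a group of weight $\beta$ be contacted in a fraction of order $\sqrt\beta$. To approach this frequency for all $\beta$ at once, we let the batch size vary.

### B. DMM: Decentralized Multilevel Method

DMM uses a batch of size roughly $4^k$ with probability $2^{-k}$. The reason is that $\sum_k2^{-k}\min\{1,4^k\beta\}=O(\sqrt\beta)$. Set $\theta:=1/\sqrt{2\kappa}$.

**Assumption 3** The depth $h\ge0$ is an integer with $4^h\le\kappa/2$. The positive weights $a_0,\dots,a_h$ satisfy $a_0=1/2$ and $\sum_{k=1}^ha_k\le1/2$. The batch sizes satisfy $b_k\ge12\cdot4^k/a_{k+1}$ for $0\le k<h$.

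The *standard parameters* are

$$h=\lfloor\log_4\min\{N,\kappa/2\}\rfloor,\qquad a_k=\frac1{2h}\ \ (k\ge1),\qquad b_k=24h4^k. \tag{2}$$

The state consists of points $z,w_0,\dots,w_h$ and of estimates $g_k$ of $\nabla f(w_k)$ for $1\le k\le h$. With $\omega_k:=a_k(2^{-k}-\theta)>0$, the query point is

$$x=\frac{\theta(1-\theta)z+\sum_{k=0}^h\omega_kw_k}{\theta(1-\theta)+\sum_{k=0}^h\omega_k}. \tag{3}$$

Level $k$ estimates $\nabla f(x)$ from the stored estimate one level up and a fresh list $B_k$ of $b_k$ draws:

$$v_k=g_{k+1}+\nabla f_{B_k}(x)-\nabla f_{B_k}(w_{k+1})\quad(k<h),\qquad v_h=\nabla f(x). \tag{4}$$

Only $v_0,\dots,v_\ell$ are computed, where $\ell\in\{0,\dots,h\}$ is drawn independently with $\mathbb P(\ell\ge k)=2^{-k}$. Given the state, $v_k$ is biased because $g_{k+1}$ is inexact. The combination

$$v=2^\ell v_\ell-\sum_{k<\ell}2^kv_k \tag{5}$$

removes the bias. The updates are

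$$z^+=(1-\theta)z+\theta x-\frac\theta mv,\qquad w_0^+=x-\frac vM,\qquad (w_k^+,g_k^+)=(x,v_k)\ \ (1\le k\le\ell), \tag{6}$$

and the pairs with $k>\ell$ are unchanged. To describe the noise in $v$, define

$$D_k:=f(w_k)-f(x)-\nabla f(x)^T(w_k-x),\qquad Q_k:=\|g_k-\nabla f(w_k)\|^2.$$

**Proposition 1** *Let Assumption 1 hold and condition on the state. Put $\hat Q_k:=\mathbb E\|v_k-\nabla f(x)\|^2$ for $k<h$. Then $\mathbb Ev=\nabla f(x)$ and*

$$\mathbb E\|v-\nabla f(x)\|^2=\sum_{k<h}2^k\hat Q_k,\qquad \hat Q_k\le Q_{k+1}+\frac{2M}{b_k}D_{k+1}. \tag{7}$$

**Proof:** See Appendix I. ∎

Algorithm 1 gives the network implementation. The iterates do not depend on the trees that it uses, which are chosen in Section III-A.

**Algorithm 1** DMM

**Require:** Draw a coordinator from $\pi$. It collects $\nabla f(0)$ over a spanning tree and sets $z=w_k=0$ and $g_k=\nabla f(0)$.

For $t=1,\dots,T$:

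1. The coordinator computes $x$ from (3), and $\ell$ is drawn.
2. For each $k\le\min\{\ell,h-1\}$, it obtains $v_k$ over a tree containing itself and $B_k$. Each edge carries $x$, $w_{k+1}$ and one partial sum.
3. If $\ell=h$, it obtains $v_h$ over a spanning tree, with two messages per edge.
4. It applies (5) and (6).
5. A new coordinator is drawn from $\pi$ and receives the $2h+2$ state vectors along a path.

Finally, $z$ is broadcast over a spanning tree and output by all agents.

**Remark 1** Like DLM, DMM needs only gradients and linear operations, and it has no permanent center. Unlike DLM, it requires the agents to know the network and the constants $M_i$ and $m$, and to share a random seed. The communication schedule depends on nothing else, and we do not charge for setting it up.

**Remark 2** Gradient differences at a reference point are due to [17], and nested reference points appear in [18] for nonconvex problems. The pull toward reference points in (3) follows [10] and its loopless form [19]. The combination (5) is the randomized telescoping device of [20]. We need these tools to work together at the accelerated rate with the batch frequencies above.

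## III. Convergence and Communication Analysis

Section III-A relates cuts to trees, Section III-B bounds the number of iterations, and Section III-C combines the two.

### A. Preliminaries

A *cut* is a nonempty proper subset $S\subset\mathcal V$. Let $\partial S$ be the set of edges with exactly one end in $S$, and let $\bar\pi(S):=\min\{\pi(S),1-\pi(S)\}$. Define the *demand* of $S$ and the *cut-set region* by

$$R(S):=\frac1{\log\big(1+(\kappa\bar\pi(S))^{-1/2}\big)},\qquad \mathcal P:=\{u\in\mathbb R_+^{\mathcal E}: u(\partial S)\ge R(S)\text{ for all cuts }S\}.$$

Since $y/(1+y)\le\log(1+y)\le y$ for $y>0$ and $\bar\pi(S)\ge1/N$, we have

$$\max\big\{\sqrt{\kappa\bar\pi(S)},\,1/L\big\}\le R(S)\le1+\sqrt{\kappa\bar\pi(S)}. \tag{8}$$

For edge prices $c_e>0$, let $\mathrm{St}_c(b)$ be the expected price of the cheapest tree containing $b$ independent draws from $\pi$. The next lemma is the geometric core of the paper. Its constant depends on neither the graph nor $\pi$.

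**Lemma 1** *Let $u\ge0$ satisfy $u(\partial S)\ge\sqrt{\bar\pi(S)}$ for all cuts. Then, for all positive prices and all $b\ge1$,*

$$\mathrm{St}_c(b)\le32\sqrt b\;c^Tu. \tag{9}$$

*Moreover, some spanning tree has price at most $2c^Tu/\min_Su(\partial S)$.*

**Proof:** See Appendix II. ∎

Because (9) holds for all prices, it yields a guarantee for every edge. A *routing rule* assigns to each list of agents a random tree containing them.

**Lemma 2** *Let $u\in\mathcal P$. For each $b$ there is a routing rule under which the tree of $b$ independent draws from $\pi$ contains each edge $e$ with probability at most $32\sqrt{b/\kappa}\,u_e$. There is also a random spanning tree that contains each $e$ with probability at most $2u_e/\min_SR(S)$.*

**Proof:** See Appendix III. ∎

### B. Linear Rate of Convergence

Write $\Delta(y):=f(y)-f(x^*)$ and define the energy

$$V:=\frac m2\|z-x^*\|^2+\sum_{k=0}^ha_k\Delta(w_k)+\frac1M\sum_{k=1}^{h-1}4^kQ_k. \tag{10}$$

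**Theorem 1** *Under Assumptions 1–3, each iteration of DMM satisfies $\mathbb EV^+\le(1-\theta)V$ given the state. Consequently, after $T$ iterations,*

$$\mathbb E\|z-x^*\|^2\le(\kappa+1)\Big(1-\frac1{\sqrt{2\kappa}}\Big)^T\|x^*\|^2. \tag{11}$$

**Proof:** See Appendix IV. ∎

For $\epsilon\le1/\kappa$ we have $\kappa+1\le\epsilon^{-2}$, so accuracy $\epsilon$ is reached with

$$T=\lceil4\sqrt{2\kappa}\log(1/\epsilon)\rceil. \tag{12}$$

DMM therefore keeps the iteration count of Nesterov's method up to a constant factor.

### C. Message Complexity

The following theorem is the main result.

**Theorem 2** *Let Assumptions 1 and 2 hold, and let $\epsilon\le1/\kappa$. For every $u\in\mathcal P$ there are routing rules with which DMM, run with (2) and (12), has accuracy $\epsilon$ and sends in expectation at most*

$$CL^{3/2}\,u_e\log(1/\epsilon)$$

*messages over every edge $e$.*

**Proof:** See Appendix V. ∎

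The expectation also describes the long-run traffic of a single run. The loads of different iterations are bounded and identically distributed, and only consecutive iterations share randomness. The law of large numbers therefore applies.

The cut conditions are necessary as well, and one problem can be hard for many cuts at once.

**Theorem 3** *Fix constants $M_i$ and $m$ with $\kappa\ge2$, an accuracy $\epsilon\le(2N)^{-4}$, and a family of at most $n^2$ cuts. There are strongly convex quadratic costs obeying Assumptions 1 and 2, in dimension $p=O(n^2\sqrt\kappa\log(1/\epsilon))$, on which every span method of accuracy $\epsilon$ sends in expectation at least $R(S)\log(1/\epsilon)/48$ messages across each cut $S$ of the family.*

**Proof:** See Appendix VI. ∎

Let $\mathcal A_\epsilon$ be the set of budgets $u$ for which some span method of accuracy $\epsilon$ sends in expectation at most $u_e\log(1/\epsilon)$ messages over each edge $e$, on every problem. Given prices $c$, let $\Gamma_\epsilon(c)$ be the infimum over span methods of accuracy $\epsilon$ of the worst-case expected price of all messages, divided by $\log(1/\epsilon)$.

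**Corollary 1** *For the problems of Assumptions 1 and 2 and for $\epsilon\le\min\{(2N)^{-4},1/\kappa\}$, every connected network satisfies*

$$CL^{3/2}\,\mathcal P\ \subseteq\ \mathcal A_\epsilon\ \subseteq\ \tfrac1{48}\mathcal P.$$

*Moreover, for all positive prices, with $\Lambda(c):=\min_{u\in\mathcal P}c^Tu$,*

$$\Lambda(c)/48\le\Gamma_\epsilon(c)\le CL^{3/2}\Lambda(c). \tag{13}$$

**Proof:** Theorem 2 gives the first inclusion and the upper bound in (13). Theorem 3, applied to one cut at a time, gives the second inclusion.

By duality, $\Lambda(c)$ is the maximum of $\sum_Sy_SR(S)$ over $y\ge0$ with $\sum_{S:e\in\partial S}y_S\le c_e$ for all $e$. A basic optimal $y$ has at most $|\mathcal E|\le n^2$ nonzero entries. Apply Theorem 3 to those cuts, and let $\lambda_e$ be the expected load of edge $e$. Then $c^T\lambda\ge\sum_Sy_S\lambda(\partial S)\ge\Lambda(c)\log(1/\epsilon)/48$. ∎

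Fixed schedules cannot approach these bounds in general. The proof adapts the deterministic lower bound of [11].

**Proposition 2** *Let the $M_i$ be equal, $\kappa\ge2$ and $\epsilon\le(2n)^{-4}$. On any network, a span method of accuracy $\epsilon$ whose sequence of senders is fixed in advance sends $\Omega(n\sqrt\kappa\log(1/\epsilon))$ messages.*

**Proof:** See Appendix VI. ∎

**Remark 3** Lemma 2 is an existence statement, and we do not claim that its rules are efficient to compute. They are not needed for (13). For fixed prices one can use a minimum spanning tree of the listed agents in the shortest-path metric, which costs at most twice the cheapest tree.

## IV. Network Topologies

This section evaluates the bounds analytically. Throughout, the $M_i$ are equal, all prices are $1$, and $\epsilon$ is as in Corollary 1. We drop $c$ from the notation and define

$$\sigma:=\sup_{b\ge1}\ \mathrm{St}(b)/\sqrt b.$$

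### A. Total Traffic

**Corollary 2** *In this setting, every connected network satisfies*

$$C^{-1}\big(n/L+\sigma\sqrt\kappa\big)\le\Gamma_\epsilon\le C\big(n+L^{3/2}\sigma\sqrt\kappa\big), \tag{14}$$

*and $\sigma\ge\sqrt n/8$. If $\mathrm{St}(b)\le Ab^\alpha n^{1-\alpha}$ for all $b$, where $1/2<\alpha\le1$, then $\Gamma_\epsilon=O(n+\sqrt{n\kappa})$ with a constant depending only on $A$ and $\alpha$.*

**Proof:** See Appendix VII. ∎

**Network topology.** On a line, a constant fraction of the edges are cuts of demand $\Omega(\sqrt\kappa)$, and DMM with $h=0$ matches the resulting bound.

A square planar grid has $|\partial S|\ge\min\{2\sqrt{|S|},\sqrt n\}$ whenever $|S|\le n/2$ [21]. Lemma 1 with $u_e=1/\sqrt n$ then gives $\sigma\le64\sqrt n$.

In a cubical grid of fixed dimension $d\ge3$, any $j\ge2$ agents include two at distance $O((n/j)^{1/d})$. Joining them, removing one and repeating gives $\alpha=1-1/d$. Stars and complete graphs have $\alpha=1$.

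**Algorithm comparison.** The table lists orders of magnitude for $\kappa\ge n$, in units of $\sqrt\kappa\log(1/\epsilon)$ messages. The column for [10] routes its batches over the cheapest trees.

| Network | Accelerated gossip [5], [6] | Nesterov on a tree [5] | Batches of $\sqrt n$ [10] | DMM | Lower bound |
|---|---|---|---|---|---|
| Line | $n^2$ | $n$ | $n$ | $n$ | $n$ |
| Planar grid | $n^{3/2}$ | $n$ | $n^{3/4}$ | $\sqrt n\,L^{3/2}$ | $\sqrt n$ |
| 3-D grid | $n^{4/3}$ | $n$ | $n^{2/3}$ | $\sqrt n$ | $\sqrt n$ |
| Star | $n^{3/2}$ | $n$ | $\sqrt n$ | $\sqrt n$ | $\sqrt n$ |

**Computation.** With (2), an iteration evaluates at most $2\sum_{k<h}2^{-k}b_k+2^{-h}n$ gradients in expectation. The total is $O((n+L\sqrt{n\kappa})\log(1/\epsilon))$, within a factor $O(L)$ of the centralized method of [10].

### B. Bottlenecks

**Corollary 3** *In this setting, let $\gamma:=\min|\partial S|/\sqrt{|S|}$, taken over $1\le|S|\le n/2$. DMM can be routed so that every edge has expected load*

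$$O\Big(L^{3/2}\big(1+\gamma^{-1}\sqrt{\kappa/n}\big)\log(1/\epsilon)\Big).$$

*For every span method of accuracy $\epsilon$, some problem and some edge have expected load at least $\gamma^{-1}\sqrt{\kappa/n}\,\log(1/\epsilon)/48$.*

**Proof:** By (8), the constant budget $u_e=1+\gamma^{-1}\sqrt{\kappa/n}$ lies in $\mathcal P$, so Theorem 2 applies. For the converse, apply Theorem 3 to a cut that attains $\gamma$. ∎

For $\kappa\ge n$, the center of a star must handle order $\sqrt{n\kappa}\log(1/\epsilon)$ messages, by Theorem 3 applied to the leaves. On a planar grid, each agent handles only $\tilde O(\sqrt{\kappa/n}\log(1/\epsilon))$. The singleton cuts show that no network improves on this by more than a logarithmic factor.

**Small world graphs.** Take a cycle and join each remaining pair independently with probability $2/n$. For a set $S$ of size $s\le n/2$, Chernoff's bound gives $\mathbb P(|\partial S|<s/2)\le e^{-s/8}$. At most $n^j$ sets cut exactly $j\ge2$ edges of the cycle. Those with $s\le32j\log n$ already have $|\partial S|\ge s/(32\log n)$. By a union bound, the others all have $|\partial S|\ge s/2$, except with probability at most $\sum_{j\ge2}n^{-3j}$.

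Since also $|\partial S|\ge1$, we get $\gamma\ge(32\log n)^{-1/2}$ with high probability. An average degree of about four is therefore within logarithmic factors of the best topology, both in total traffic and in the traffic of the busiest agent. This supports the preference for small world graphs in [2].

## V. Conclusion

For smooth convex costs with a strongly convex sum, the expected link loads that span methods can attain at high accuracy are described by one inequality per cut, up to a factor $O(\log^{3/2}N)$. The proof pairs an accelerated method having heavy-tailed batch sizes with a cut bound on random Steiner trees. We do not know whether the logarithmic factor can be removed, even on the planar grid. Lower bounds for general protocols with finite-precision messages, and running times over rate-limited links, are not addressed.

## Appendix I: Proof of Proposition 1

**Proof:** Regard all the lists $B_k$ as drawn, independently of $\ell$. The coefficients in (5) sum to one and $v_h=\nabla f(x)$. Hence

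$$v-\nabla f(x)=\sum_{k<h}\xi_k\,[v_k-\nabla f(x)],\qquad \xi_k:=2^k(\mathbf 1_{\ell=k}-\mathbf 1_{\ell>k}).$$

For $k<h$, the events $\ell=k$ and $\ell>k$ both have probability $2^{-k-1}$. Thus $\mathbb E\xi_k=0$ and $\mathbb E\xi_k^2=2^k$. For $j<k$ we have $\xi_j\xi_k=-2^j\xi_k$, which has mean zero. This proves unbiasedness and the equality in (7).

The vector $v_k-\nabla f(x)$ has mean $g_{k+1}-\nabla f(w_{k+1})$. Its variance is at most

$$\frac1{b_k}\sum_i\frac{\|\nabla f_i(x)-\nabla f_i(w_{k+1})\|^2}{\pi_i}.$$

Smooth convex functions satisfy $\|\nabla f_i(x)-\nabla f_i(w)\|^2\le2M_i[f_i(w)-f_i(x)-\nabla f_i(x)^T(w-x)]$, by [12, Theorem 2.1.5]. Since $M_i/\pi_i=M$, the variance is at most $2MD_{k+1}/b_k$. ∎

## Appendix II: Proof of Lemma 1

**Proof:** Step 1 is a covering argument, and it is where the square root in the hypothesis matters. Steps 2 and 3 follow the ball filtering and moat growing used in network design [22], [23].

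View each edge as a segment of length $c_e$, and let $d$ be the path metric on the union of the segments. Let $\nu$ be the measure with density $u_e$ on edge $e$. Its total mass is $c^Tu$.

Let $\phi$ be continuous and piecewise linear with slopes $\pm1$. For a component $U$ of $\{\phi\le t\}$, write $\partial U$ for the edges with exactly one endpoint in $U$. If $t$ is not the value of $\phi$ at an agent, each such edge has an interior point of $U$ at which $\phi=t$. Different components give different points. Changing variables on each edge therefore yields

$$\nu\{0<\phi<\tau\}\ge\int_0^\tau\sum_Uu(\partial U)\,dt. \tag{15}$$

Put $\mu:=1/(16b)$. Let $r_i\ge0$ be the least radius at which the closed ball around agent $i$ has $\pi$-weight at least $\mu$. Then $r_j\le r_i+d(i,j)$ for all agents $i,j$.

*Step 1: the radii are small on average.* Let $\beta_i(t)$ be the weight of the open ball $B(i,t)$. For $0<t\le r_i$ we have $0<\beta_i(t)<\mu$. If $r_i>0$, choose $t_i\in(0,r_i]$ to maximize $t/\sqrt{\beta_i(t)}$. The maximum exists because $\beta_i$ is a left-continuous step function. Maximality gives

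$$\sqrt{\beta_i(t)}\ge\frac t{t_i}\sqrt{\beta_i(t_i)}\quad(0<t\le r_i),\qquad \frac{t_i}{\sqrt{\beta_i(t_i)}}\ge\frac{r_i}{\sqrt\mu}.$$

Apply (15) with $\phi=d(i,\cdot)$ and use the hypothesis on $u$:

$$\nu\big(B(i,t_i/2)\big)\ge\int_0^{t_i/2}\sqrt{\beta_i(t)}\,dt\ge\frac{t_i\sqrt{\beta_i(t_i)}}8\ge\frac{r_i\beta_i(t_i)}{8\sqrt\mu}. \tag{16}$$

Scan the agents with $r_i>0$ in decreasing order of $t_i$. Select $i$ unless it lies in $B(i',t_{i'})$ for an already selected $i'$. The balls $B(i,t_i/2)$ of the selected agents are disjoint. Every $j$ with $r_j>0$ lies in $B(i,t_i)$ for a selected $i$, and then $r_j\le2r_i$. By (16),

$$\sum_j\pi_jr_j\le2\sum_{i\text{ selected}}r_i\beta_i(t_i)\le16\sqrt\mu\,c^Tu. \tag{17}$$

*Step 2: hubs.* Now scan all agents in increasing order of $r_i$. Make $i$ a hub if its distance to every earlier hub exceeds $4r_i$. Every agent $j$ is then within $4r_j$ of a hub. Distinct hubs satisfy

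$$d'(i,j):=d(i,j)-r_i-r_j\ge d(i,j)/2.$$

*Step 3: joining the hubs.* Let $\phi:=\min_{i\text{ hub}}[d(i,\cdot)-r_i]$. For $t>0$, the set $\{\phi\le t\}$ is the union of the closed balls of radius $r_i+t$ around the hubs. These balls are connected, and two of them meet exactly when $d'(i,j)\le2t$. Let $K(t)$ be the number of components. By Kruskal's algorithm, a minimum spanning tree of the hubs under $d'$ has weight $2\int_0^\infty(K(t)-1)\,dt$.

When $K(t)\ge2$, each component and its complement both have weight at least $\mu$. Hence $u(\partial U)\ge\sqrt\mu$, and (15) gives $\sqrt\mu\int_0^\infty(K(t)-1)\,dt\le c^Tu$. As $d\le2d'$, the hubs can be joined at price at most $4c^Tu/\sqrt\mu$.

Attach each of the $b$ sampled agents to its nearest hub. By (17), the expected total price is at most

$$\big(4/\sqrt\mu+64b\sqrt\mu\big)c^Tu=32\sqrt b\,c^Tu.$$

For the last claim, repeat Step 3 with every agent a hub and all radii zero. Then $d'=d$, and $\min_Su(\partial S)$ replaces $\sqrt\mu$. ∎

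## Appendix III: Proof of Lemma 2

**Proof:** There are finitely many lists of length $b$ and finitely many trees. The vectors of edge probabilities produced by routing rules therefore form a polytope $\mathcal Q$. For positive $c$ we have $\min_{y\in\mathcal Q}c^Ty=\mathrm{St}_c(b)$.

Suppose that $\mathcal Q$ does not meet $\{y:y\le32\sqrt{b/\kappa}\,u\}$. Strict separation gives $c\ge0$ with

$$\min_{y\in\mathcal Q}c^Ty>32\sqrt{b/\kappa}\,c^Tu.$$

A small perturbation makes $c$ positive and preserves this inequality. By (8), however, $u/\sqrt\kappa$ satisfies the hypothesis of Lemma 1, which gives a contradiction. The same argument, applied to the convex hull of the spanning trees, proves the second claim. ∎

## Appendix IV: Proof of Theorem 1

**Proof:** Condition on the state. Put $G:=\nabla f(x)$ and $s^2:=\mathbb E\|v-G\|^2$. Note that $\theta^2/m=1/(2M)$, that $\theta\le2^{-h-1}$, and that $Q_h=0$ at all times if $h\ge1$.

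Expand $\|z^+-x^*\|^2$ using $\mathbb Ev=G$. Convexity of the squared norm and the inequality $G^T(x-x^*)\ge\Delta(x)+\frac m2\|x-x^*\|^2$ give

$$\mathbb E\frac m2\|z^+-x^*\|^2\le(1-\theta)\frac m2\|z-x^*\|^2-\theta\Delta(x)-\theta(1-\theta)G^T(z-x)+\frac{\|G\|^2+s^2}{4M}. \tag{18}$$

Since $\nabla f$ is $M$-Lipschitz and $a_0=1/2$,

$$a_0\mathbb E\Delta(w_0^+)\le a_0\Delta(x)+\frac{s^2-\|G\|^2}{4M}. \tag{19}$$

For $k\ge1$ we have $\mathbb E\Delta(w_k^+)=(1-2^{-k})\Delta(w_k)+2^{-k}\Delta(x)$. For every $k\ge0$, the definition of $D_k$ gives

$$a_k\big[(1-2^{-k})\Delta(w_k)+2^{-k}\Delta(x)\big]=(1-\theta)a_k\Delta(w_k)+\theta a_k\Delta(x)-\omega_k\big[G^T(w_k-x)+D_k\big]. \tag{20}$$

Let $W$ be the sum of the first two terms of (10), and combine (18)–(20). The terms linear in $G$ cancel by (3). The coefficient of $\Delta(x)$ is $\theta(\sum_ka_k-1)\le0$, and $D_0\ge0$. Thus

$$\mathbb EW^+\le(1-\theta)W-\sum_{k=1}^h\omega_kD_k+\frac{s^2}{2M}.$$

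For $1\le k<h$ we have $\mathbb EQ_k^+=(1-2^{-k})Q_k+2^{-k}\hat Q_k$. Add these terms, then apply the two parts of (7) in turn:

$$\begin{aligned}
\mathbb EV^+&\le(1-\theta)W-\sum_{k=1}^h\omega_kD_k+\frac1M\sum_{k=1}^{h-1}(4^k-2^k)Q_k+\frac3{2M}\sum_{k=0}^{h-1}2^k\hat Q_k\\
&\le(1-\theta)W+\frac1M\sum_{k=1}^{h-1}4^k(1-2^{-k-2})Q_k+\sum_{k=0}^{h-1}\Big(\frac{3\cdot2^k}{b_k}-\omega_{k+1}\Big)D_{k+1}.
\end{aligned}$$

For $k<h$ we have $\theta\le2^{-k-2}$. So $1-2^{-k-2}\le1-\theta$, and Assumption 3 gives

$$3\cdot2^k/b_k\le a_{k+1}2^{-k-2}\le\omega_{k+1}.$$

Therefore $\mathbb EV^+\le(1-\theta)V$. Initially all $Q_k$ vanish and $V\le\frac{m+M}2\|x^*\|^2$, which yields (11). ∎

## Appendix V: Proof of Theorem 2

**Proof:** Accuracy follows from Theorem 1. Use the trees of Lemma 2 and put $R_0:=\min_SR(S)$.

The coordinator and $B_k$ together form $b_k+1$ independent draws from $\pi$, independent of $\ell$. Two successive coordinators form two independent draws. The expected load of edge $e$ in one iteration is therefore at most

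$$\Big[96\sum_{k<h}2^{-k}\sqrt{\frac{b_k+1}\kappa}+\frac{4\cdot2^{-h}}{R_0}+32(2h+2)\sqrt{\frac2\kappa}\,\Big]u_e. \tag{21}$$

By (2), $b_k+1\le25h4^k$, $h\le L$ and $2^{-h}\le2\max\{N^{-1/2},\sqrt{2/\kappa}\}$. By (8), $R_0\ge\max\{\sqrt{\kappa/N},1/L\}$. Hence $2^{-h}/R_0\le3L/\sqrt\kappa$, and (21) is $O(L^{3/2}u_e/\sqrt\kappa)$.

Multiply by the number of iterations in (12). The initialization and the final broadcast add at most $4u_e/R_0\le4Lu_e$. ∎

## Appendix VI: Proofs of Theorem 3 and Proposition 2

Both proofs use one construction. Fix $\beta\in[1/N,1/2]$, and set

$$R:=1/\log\big(1+(\kappa\beta)^{-1/2}\big),\qquad J:=2\lceil R\log(1/\epsilon)\rceil,\qquad \eta:=\beta M/8.$$

Let $q\in(0,1)$ solve $q^{-1/2}-q^{1/2}=\sqrt{m/\eta}$. For $y\in\mathbb R^J$ and a constant $\zeta>0$, define

$$\psi_0=-\zeta y_1,\qquad \psi_j=\frac\eta2(y_j-y_{j+1})^2\ \ (1\le j<J),\qquad \psi_J=\frac\eta2(1-q)y_J^2.$$

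Given sets of agents $S_0,\dots,S_J$, each of weight at least $\beta$, let

$$f_i(y):=\pi_i\Big[\frac m2\|y\|^2+\sum_{j:\,i\in S_j}\frac{\psi_j(y)}{\pi(S_j)}\Big]. \tag{22}$$

The Hessian of $f_i$ has eigenvalues between $\pi_im$ and $\pi_i(m+4\eta/\beta)\le M_i$. Also $f=\frac m2\|y\|^2+\sum_j\psi_j$. Thus Assumptions 1 and 2 hold. Since $q+1/q-2=m/\eta$, the optimality conditions give $x_j^*=q^{j-1}x_1^*$. Choose $\zeta$ so that $\|x^*\|=1$.

Let $X_j$ be the space of vectors supported on the first $j$ coordinates, with $X_0=\{0\}$. The construction has two properties.

*(a) If $j<J$ and $i\notin S_j$, the local operations of agent $i$ map $X_j$ into itself.* Indeed, its Hessian is block diagonal with respect to $X_j\oplus X_j^\perp$, and its linear term lies in $X_j$.

*(b) If $t$ is an integer with $0\le t<R\log(1/\epsilon)/24$ and $y\in X_{t+1}$, then $\|y-x^*\|^2>2N^2\epsilon^2$.* To see this, note that $q^{-1/2}\le1+\sqrt{8/(\kappa\beta)}$. The right side is at most $e^{3/R}$, and also at most $1+2\sqrt N\le2N$. Hence

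$$q^{t+1}>\epsilon^{1/4}(2N)^{-2}\ge2N\epsilon.$$

Since $t+1\le J/2$, the coordinates of $x^*$ beyond $t+1$ have squared norm at least $q^{2(t+1)}/2$. This proves (b).

**Proof of Theorem 3:** For a cut $S$, take $\beta=\bar\pi(S)$. Let $S_j=S$ for even $j$ and $S_j=\mathcal V\setminus S$ for odd $j$.

We claim that after $t<J/2$ messages have crossed the cut, agents in $S_t$ hold only vectors of $X_{t+1}$, and agents in $S_{t+1}$ hold only vectors of $X_t$. This is true at the start. Local operations preserve it by (a), and so do messages within a side. Immediately after the next crossing all vectors lie in $X_{t+1}$, which implies the claim for $t+1$.

Now take the direct sum of these problems, with one block for each cut of the family. The assumptions still hold, the claim applies to each block, and $\|x^*\|^2\le n^2\le N^2$. If fewer than $R(S)\log(1/\epsilon)/24$ messages cross $S$, then (b) shows that every output has squared error above $2\epsilon^2\|x^*\|^2$. By Markov's inequality this has probability at most $1/2$, and the theorem follows. ∎

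**Proof of Proposition 2:** Take $\beta=1/2$, so that $R\ge\sqrt{\kappa/2}$. Divide the schedule into $t$ consecutive windows of $\lfloor n/2\rfloor$ messages, the last possibly shorter. Suppose that $t<R\log(1/\epsilon)/24$.

For $1\le j\le t$, let $S_j$ consist of the agents that send nothing in window $j$. Let $S_{t+1}=\mathcal V\setminus\{1\}$, and let all other $S_j$ equal $\mathcal V$. These sets have weight at least $1/2$. By (a) and induction over the messages, everything sent in the first $j$ windows lies in $X_j$. The output of agent $1$ thus lies in $X_{t+1}$, and (b) contradicts the assumed accuracy. Hence $t\ge R\log(1/\epsilon)/24$.

Also, every agent other than $1$ must send a message. Otherwise, choose quadratic costs in which only a silent agent has a linear term. Agent $1$ then outputs $0$ although $x^*\ne0$. The number of messages is therefore at least $\max\{n-1,(t-1)\lfloor n/2\rfloor\}=\Omega(nt)$. ∎

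## Appendix VII: Proof of Corollary 2

**Proof:** Let $u\in\mathcal P$. Summing (8) over the singleton cuts gives $2u(\mathcal E)\ge n/L$. Lemma 1, applied to $u/\sqrt\kappa$, gives $32u(\mathcal E)\ge\sigma\sqrt\kappa$. With (13), this proves the lower bound in (14).

A list of $n$ draws contains at least $(1-1/e)n$ distinct agents in expectation. Thus $\mathrm{St}(n)\ge(1-1/e)n-1\ge n/8$, and $\sigma\ge\sqrt n/8$.

Run DMM over the cheapest trees, with $h$ as in (2). The expected number of messages in one iteration is at most

$$3\sum_{k<h}2^{-k}\,\mathrm{St}(b_k+1)+2^{1-h}n+(2h+2)\,\mathrm{St}(2), \tag{23}$$

where $2^{-h}n=O(\sqrt n+n/\sqrt\kappa)$. With the standard parameters, (23) is $O(L^{3/2}\sigma+n/\sqrt\kappa)$. Multiply by (12) and add $2n$ for the initialization and the final broadcast. This gives the upper bound in (14).

For the last claim, keep $h$ and take $a_{k+1}=1/(4(h-k)^2)$ and $b_k=48(h-k)^24^k$. These satisfy Assumption 3. Since $4^h\le n$, the sum in (23) is at most

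$$49A\,2^{-h}n\sum_{j\ge1}j^22^{-(2\alpha-1)j},$$

and the series converges. The last term of (23) is $O(ALn^{1-\alpha})$. So (23) is $O(\sqrt n+n/\sqrt\kappa)$ with a constant depending on $A$ and $\alpha$, and the claim follows from (12). ∎
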